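\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{thm-restate}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\mathrm{diag}}

\title{A Short Proof of Stagewise Convergence \\ to Sparse Attention Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention heads trained by gradient methods can acquire sparse patterns one after another.
Y\"uksel, Alvarez Lucendo and Flammarion (2026) model each stage by a differential equation and prove that its solution converges to the next pattern.
The long part of their proof shows that a head eventually abandons its old position, although the loss does not require this.
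We give a short, self-contained proof of their convergence theorems by working with the logits, whose sum is conserved.
As the logits of the irrelevant positions fall, the others must rise, and one Lyapunov function shows that almost all of the rise goes to the new position.
The argument also removes the hypothesis that the trajectory stays away from the old pattern, and it yields a polynomial rate.
\end{abstract}

\section{Introduction}

Learning in transformers is often incremental, with plateaus of the loss separated by the arrival of new structure \citep{boix2023,edelman2024}.
\citet{yuksel2026} explain this behavior for a task in which several past positions matter to different degrees.
In a \emph{competitive} phase, every head converges to the most important position.
In the \emph{cooperative} phases that follow, one head at a time moves on to the next position, and the other heads cancel whatever it still contributes at the old one.

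This cancellation is what makes convergence hard to prove.
The moving head can keep any fraction below one of its attention on the old position and attain the same loss by enlarging its value matrix.
The minimizers therefore form a curve, on which only the endpoint has one-hot attention.
Why does the flow select this endpoint?
\citet[Theorem~4]{yuksel2026} prove that it does, assuming that the attention stays a positive distance from the old pattern for all time.
They first show that the trajectory approaches the curve.
They then follow the attention weights along it through fifteen lemmas, a corollary and two propositions, whose central task is to prove that a component of the tracking error of the value matrix is absolutely integrable.

In this paper, we follow the logits instead.
Consider three positions: the old one, the new one, and a less important one.
Let \(q_1, q_2, q_3\) be the changes in their logits since initialization, so that \(q_1+q_2+q_3=0\).
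Minimizing the loss forces \(q_2-q_3=2q_2+q_1\to\infty\).
We show with a Lyapunov function that \(2q_1-q_2\) is bounded above.
Hence,
\[
5(q_2-q_1)=(2q_2+q_1)-3(2q_1-q_2)\to\infty\,,
\]
and the attention on the old position vanishes.
The general proof has the same form, and it gives the following.
\begin{itemize}
\item \textbf{One short proof for all stages.}
Three lemmas yield the three convergence theorems of \citet[Theorems~1, 4 and~5]{yuksel2026}.
We use no invariance principle, classification of stationary points, or total-variation estimate.
The only error term is the squared speed of the value matrix, which is integrable because the loss is bounded below.
\item \textbf{Hypotheses on the initialization only.}
The assumption on the whole trajectory is not needed.
\item \textbf{A rate and an extension.}
The same inequalities give a polynomial rate.
They also cover heads that start with attention on several learned positions, an extension anticipated in the original paper.
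\end{itemize}

\section{Training Dynamics of the Stages}

In this section, we recall the differential equations of \citet{yuksel2026}, state the results, and outline the argument.
Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{The Regression Model}

There are \(T\) positions and \(h\le T\) heads.
Position \(k\) carries a feature matrix \(A_k\in\R^{d\times d}\) of norm \(m_k\).
Inner products and unmarked norms are Euclidean for vectors and Frobenius for matrices.
We keep the original assumptions on the features throughout.

\begin{assumption}
The matrices \(A_k\) are pairwise orthogonal, \(m_1>\dots>m_h>0\), and \(m_k=0\) for \(k>h\).
\end{assumption}

Head \(\ell\) has a value matrix \(V^{(\ell)}\) and an attention vector \(s^{(\ell)}\), the softmax of \(T\) trainable logits.
For isotropic inputs, the population loss is \(\frac12\sum_k\|A_k-\sum_\ell s^{(\ell)}_kV^{(\ell)}\|^2\) up to a constant.
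Each stage of its gradient flow is modeled by an equation for a single pair \((V,s)\), where \(s(0)\) is any probability vector in \(\R^T\).
Subscripts on vectors denote coordinates, except that \(e_k\) is the \(k\)-th basis vector.
We write
\[
Gx=\sum_{k=1}^T x_kA_k\,,\qquad G^\top V=\big(\langle V,A_k\rangle\big)_{k=1}^T\,,\qquad \Pi(s)=\diag(s)-ss^\top\,.
\]
In the original notation, \(A_k\) is \(m_k^\star V_k^\star\) and \(e_k\) is \(s_k^\star\).
We say that position \(n\) \emph{leads} position \(k\) if
\[
\langle V,A_n\rangle\ge\langle V,A_k\rangle\quad\text{and}\quad s_n\ge s_k\,.
\]

\subsection{The Competitive Phase}

When all heads coincide, their common parameters solve
\begin{equation}\label{eq:coupled}
\dot V=Gs-h\|s\|^2V\,,\qquad \dot s=\Pi(s)^2\big(G^\top V-h\|V\|^2s\big)\,.
\end{equation}

\begin{restatable}{theorem}{thmcompetitive}\label{thm:competitive}
Let \((V,s)\) solve \eqref{eq:coupled}.
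If position \(1\) leads every other position at time \(0\), then \(V(t)\to A_1/h\) and \(s(t)\to e_1\).
\end{restatable}

This is Theorem~1 of \citet{yuksel2026}.
After rescaling, \eqref{eq:coupled} is the case \(n=1\) of the system below, so it needs no separate analysis.

\subsection{The Cooperative Phases}

At stage \(n\), the other heads fit positions \(1,\dots,n-1\), and their values are taken to adjust instantly.
The loss then depends on the attention of the moving head only through
\[
r=(0,\dots,0,s_n,\dots,s_T)\,.
\]
Up to a constant, it equals \(-\phi\), where
\[
\phi=\langle V,Gr\rangle-\tfrac12\|r\|^2\|V\|^2\,.
\]
Gradient flow in the value matrix and the logits reads
\begin{equation}\label{eq:stage}
\dot V=Gr-\|r\|^2V\,,\qquad \dot s=\Pi(s)^2g\,,\qquad
g_i=\begin{cases}0\,, & i<n\,,\\ \langle V,A_i\rangle-\|V\|^2s_i\,, & i\ge n\,.\end{cases}
\end{equation}
This is the two-scale system of \citet{yuksel2026}, who write \((V',s',s'_{(n-1)})\) for \((V,s,r)\).

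\begin{restatable}{theorem}{thmcooperative}\label{thm:cooperative}
Let \(2\le n\le h\), and let \((V,s)\) solve \eqref{eq:stage} with \(s_i(0)=0\) for \(1<i<n\).
Suppose that, at time \(0\),
\begin{enumerate}[label=(\roman*),nosep]
\item position \(n\) leads every position \(k\) with \(n<k\le h\);
\item \(\phi>0\);
\item \(s_j>0\) for some \(j>n\).
\end{enumerate}
Then \(V(t)\to A_n\) and \(s(t)\to e_n\).
\end{restatable}

The case \(n=2\) gives Theorem~4 of \citet{yuksel2026}, and the case \(n>2\) gives their Theorem~5.
Both of those statements assume in addition that \(\inf_{t\ge0}\|s(t)-e_1\|>0\).
Condition~(iii) cannot be dropped, since the points
\begin{equation}\label{eq:curve}
(V,s)=\big(A_n/\rho,\ (1-\rho)e_1+\rho e_n\big)\,,\qquad 0<\rho\le1\,,
\end{equation}
are stationary and satisfy (i) and (ii).

The proof has three steps.
Lemma~\ref{lem:order} shows that a leading position keeps its lead.
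Lemma~\ref{lem:fit} bounds the excess loss by the gradient and deduces that \(r/\|r\|\to e_n\) and \(\|r\|V\to A_n\).
These normalized variables are constant on the curve \eqref{eq:curve}, and using them spares us a uniform bound on \(V\).
Lemma~\ref{lem:logits} is the main step: the old logit can rise by at most an arbitrarily small fraction of the rise of the new one, plus a constant.
Conservation of the sum of the logits then finishes the proof as in the introduction.

Two further statements follow from the same lemmas.

\begin{restatable}{corollary}{corrate}\label{cor:rate}
In Theorem~\ref{thm:cooperative}, let \(N\) be the number of indices \(j>n\) with \(s_j(0)>0\).
Then, for every \(\theta<\frac{N}{2(N+1)}\),
\[
\|V(t)-A_n\|+\|s(t)-e_n\|=O(t^{-\theta})\quad\text{as } t\to\infty\,.
\]
\end{restatable}

\begin{restatable}{corollary}{corseveral}\label{cor:several}
Theorem~\ref{thm:cooperative} remains true without the condition that \(s_i(0)=0\) for \(1<i<n\).
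\end{restatable}

The implied constant in Corollary~\ref{cor:rate} depends on \(\theta\), the model and the initialization.
Corollary~\ref{cor:several} is the extension proposed at the end of Appendix~B.4 of \citet{yuksel2026}.

\section{Related Work and Discussion}

\paragraph{Attention dynamics.}
The model and the original convergence theorems are due to \citet{yuksel2026}.
We also take from their proof the preservation of the ordering, the potential \(\phi\) with its completed square, and the square-integrability of \(\dot V\); all are proved again below.
\citet{zucchet2025} analyze how a single head escapes from uniform attention, and \citet{sagitova2026} study staged specialization in a high-dimensional single-location model.
For a matrix multiplied by a softmax vector, \citet{varre2026} prove order preservation and a one-hot limit under the logistic loss, while their square-loss flow polarizes only partially.
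Their ordering argument uses differences of exponentials of negated logits, which we use for Corollary~\ref{cor:several}.

\paragraph{Softmax policy gradient.}
\citet{mei2020} obtain rates for softmax policies from a \L{}ojasiewicz inequality whose constant depends on the probability of the best action.
Lemma~\ref{lem:fit} adapts their method to a trainable value matrix.
\citet{agarwal2021} use the conserved sum of the logits to control diverging logits in their proof of asymptotic convergence.

\paragraph{Conservation laws.}
That the logits have a constant sum is a standard consequence of translation symmetry \citep{kunin2021}.
\citet{yuksel2026} note it as well, in order to pass from logits to attention weights.
Our Lyapunov function adds squared norms of the value matrix to the logits, in the spirit of the balancedness laws between layers of homogeneous networks \citep{du2018}.

\paragraph{Discussion.}
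The new ingredient is Lemma~\ref{lem:logits}.
In the equation for the old attention weight, the tracking error of \(V\) enters linearly, whereas the decrease of the loss controls only its square.
Much of the original proof is spent on closing this gap.
In the equation for the old logit, the linear term is, to leading order, the time derivative of \(-\frac12\|V-A_n\|^2\).
It can therefore be moved into the Lyapunov function and never has to be estimated.

\section{Conclusion}

We have proved stagewise convergence to sparse attention from an ordering, a gradient inequality and a bound on the logits.
The proof shows why a head gives up a position that costs it nothing: suppressing the irrelevant positions raises the new logit without bound, and the old logit does not keep up.
Like the original convergence theorems, our results concern the idealized equation of each stage.
We do not address the long-time behavior of the full multi-head flow.

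\appendix

\section*{Organization of the Appendix}
\begin{itemize}[nosep]
\item Appendix~\ref{app:fit} proves the two lemmas shared by all stages.
\item Appendices~\ref{app:competitive} and~\ref{app:cooperative} prove Theorems~\ref{thm:competitive} and~\ref{thm:cooperative}.
\item Appendix~\ref{app:extensions} proves the corollaries, on which the theorems do not depend.
\end{itemize}

\section{Deferred Proofs}\label{app:proofs}

Fix \(1\le n\le h\) and a solution of \eqref{eq:stage}.
The positive constants \(c\) and \(C\) may change from line to line and may depend on the solution, but never on \(t\).
Set
\[
m=m_n\,,\qquad \gamma=m_n^2-m_{n+1}^2>0\,,\qquad \rho=\|r\|\,,\qquad W=\rho V\,,\qquad \beta=\langle s,g\rangle\,,
\]
with \(m_{T+1}=0\).
By orthogonality, \(\|Gx\|\le m\|x\|\) whenever \(x\) is supported on \(\{n,\dots,T\}\).
Thus, the definitions give
\begin{equation}\label{eq:basic}
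\beta=\langle V,\dot V\rangle=\phi-\tfrac12\|W\|^2\,,\qquad \phi\le m\|W\|-\tfrac12\|W\|^2\le\tfrac12m^2\,.
\end{equation}
In particular, \(\frac{d}{dt}\|V\|^2\le m^2\), so
\begin{equation}\label{eq:growth}
\|V(t)\|^2\le\|V(0)\|^2+m^2t\,.
\end{equation}

Define the change in the logits by \(q(t)=\int_0^t\Pi(s)g\,d\tau\).
Then \(\dot s_i=s_i(\dot q_i-\langle s,\dot q\rangle)\), a replicator equation, which preserves the simplex.
Together with \eqref{eq:growth}, this shows that the solution exists for all \(t\ge0\).
Moreover,
\begin{equation}\label{eq:logits}
\dot q_i=s_i(g_i-\beta)\,,\qquad \sum_{i=1}^Tq_i=0\,,\qquad s_i=\frac{s_i(0)e^{q_i}}{Z}\,,
\end{equation}
where \(Z(t)>0\) does not depend on \(i\).
If \(s_i(0)=0\), then \(s_i\) and \(q_i\) vanish identically.
Since \(\nabla_V\phi=\dot V\), \(\nabla_s\phi=g\) and \(\phi\le m^2/2\),
\begin{equation}\label{eq:energy}
\dot\phi=\|\dot V\|^2+\|\dot q\|^2\,,\qquad \int_0^\infty\|\dot V\|^2\,dt<\infty\,.
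\end{equation}

When \(\rho>0\), we also set
\[
p=r/\rho\,,\qquad \sigma=\Big(\sum_{j>n}p_j^2\Big)^{1/2}\,,\qquad \Delta=Gp-W\,.
\]
Then \(\|p-e_n\|^2=2(1-p_n)\le2\sigma^2\), and substitution gives
\begin{gather}
\dot V=\rho\Delta\,,\qquad \beta=\langle W,\Delta\rangle\,,\qquad 2\phi=\|Gp\|^2-\|\Delta\|^2\,,\label{eq:normalized}\\
\dot q_j=p_j\langle W,A_j\rangle-p_j^2\|W\|^2-s_j\beta\qquad(j\ge n)\,.\label{eq:qj}
\end{gather}

\subsection{Ordering and Decay of the Loss}\label{app:fit}

\begin{lemma}\label{lem:order}
Let \(k>n\).
If position \(n\) leads position \(k\) at time \(0\), then it does so for all \(t\ge0\).
\end{lemma}
\begin{proof}
Let \(w=\langle V,A_n-A_k\rangle\) and \(z=s_n-s_k\).
For \(i\ge n\), we have \(\dot s_i=s_i^2\langle V,A_i\rangle-P_t(s_i)\), where the polynomial \(P_t(x)=\|V\|^2x^3+\beta x^2+\langle s,\dot q\rangle x\) does not depend on \(i\).
Since \(z\) is a factor of both \(s_n^2-s_k^2\) and \(P_t(s_n)-P_t(s_k)\), there is a continuous function \(\kappa(t)\) such that
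\[
\dot z=s_n^2w+\kappa z\,,\qquad\text{while}\qquad \dot w=m^2s_n-m_k^2s_k-\rho^2w\ge m^2z-\rho^2w\,.
\]
Hence, \(F=\min\{w,0\}^2+\min\{z,0\}^2\) satisfies \(\dot F\le(m^2+1+2|\kappa|)F\).
As \(F(0)=0\), Gr\"onwall's inequality gives \(F\equiv0\).
\end{proof}

The next lemma bounds the excess loss by the speed of the value matrix and of the leading logit.

\begin{lemma}\label{lem:fit}
Under conditions (i) and (ii) of Theorem~\ref{thm:cooperative}, we have \(\rho>0\), \(p_n\ge c\) and \(\|W\|\le2m\) at all times.
Moreover,
\[
\|p(t)-e_n\|^2+\|W(t)-A_n\|^2\le C\Big(\int_0^t\rho^2\,d\tau\Big)^{-1}\longrightarrow0\,.
\]
\end{lemma}
\begin{proof}
Since \(\phi\ge\phi(0)>0\), \eqref{eq:basic} gives \(\phi(0)/m\le\|W\|\le2m\).
By \eqref{eq:growth}, \(\rho^2=\|W\|^2/\|V\|^2\ge c/(1+t)\), so \(\int_0^\infty\rho^2\,dt=\infty\).
By \eqref{eq:normalized} and Lemma~\ref{lem:order},
\[
2\phi(0)\le\|Gp\|^2=\sum_{k=n}^hm_k^2p_k^2\le hm^2p_n^2\,,
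\]
so \(p_n\ge c\).

Let \(E=m^2-2\phi\ge0\).
Inserting \(\langle W,A_n\rangle=m^2p_n-\langle\Delta,A_n\rangle\) and \(\|W\|^2=2\phi-2\beta\) into \eqref{eq:qj} yields
\[
\dot q_n=p_n^2E+(2p_n^2-s_n)\beta-p_n\langle\Delta,A_n\rangle\,.
\]
As \(|\beta|\le2m\|\Delta\|\), we get \(E\le C(|\dot q_n|+\|\Delta\|)\).
Multiplying by \(\rho\le1\) gives \(\rho E\le C(\|\dot q\|+\|\dot V\|)\).
By \eqref{eq:energy},
\[
\dot E\le-c\rho^2E^2\,,\qquad\text{and hence}\qquad E(t)\le\Big(c\int_0^t\rho^2\,d\tau\Big)^{-1}\,.
\]
Finally, \(E=m^2-\|Gp\|^2+\|\Delta\|^2\ge\gamma\sigma^2+\|\Delta\|^2\).
The claim follows from \(\|p-e_n\|^2\le2\sigma^2\) and \(W-A_n=G(p-e_n)-\Delta\).
\end{proof}

\subsection{Competitive Phase}\label{app:competitive}

\thmcompetitive*
\begin{proof}
Using \(ht\) as the time variable and \(A_k/h\) as the features turns \eqref{eq:coupled} into \eqref{eq:stage} with \(n=1\) and \(r=s\).
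We work with this system, for which the claim is \((V,s)\to(A_1,e_1)\).
We have \(\rho^2\ge1/T\), and Lemma~\ref{lem:order} gives \(s_1\ge1/T\).

Suppose that \(\phi\le0\) for all time.
Then \eqref{eq:basic} gives \(\frac{d}{dt}\|V\|^2\le-\|V\|^2/T\), so \(V\to0\).
This contradicts \(\frac{d}{dt}\langle V,A_1\rangle=m^2s_1-\rho^2\langle V,A_1\rangle\ge m^2/T-o(1)\).
Thus \(\phi>0\) at some time, and Lemma~\ref{lem:fit} applies from then on.
Since \(\rho\|p\|_1=1\), we conclude that \(s=p/\|p\|_1\to e_1\) and \(V=\|p\|_1W\to A_1\).
\end{proof}

\subsection{Cooperative Phases}\label{app:cooperative}

Let \(Q=\sum_{i<n}q_i\) be the total change in the logits of the learned positions.
In the setting of Theorem~\ref{thm:cooperative}, this is just \(q_1\).

\begin{lemma}\label{lem:logits}
Under conditions (i) and (ii) of Theorem~\ref{thm:cooperative}, \(KQ-q_n\) is bounded above for every fixed \(K\ge0\).
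\end{lemma}
\begin{proof}
Let the subscript \(\perp\) denote the component of a matrix orthogonal to \(A_n\), and define
\[
X=Q+\tfrac12\|V-A_n\|^2\,,\qquad Y=\sum_{j>n}q_j+\tfrac12\|V_\perp\|^2\,.
\]
Since the \(q_i\) sum to zero, \(KQ-q_n\le(K+1)X+Y\).
We bound the derivative of the right-hand side.

By \eqref{eq:logits}, \(\dot Q=-(1-\|r\|_1)\beta\).
Using \(\beta=\langle V,\dot V\rangle\), then \(\|r\|_1V=\|p\|_1(Gp-\Delta)\) and \(\langle\Delta,\dot V\rangle=\rho\|\Delta\|^2\ge0\), we obtain
\begin{equation}\label{eq:X}
\dot X=\big\langle\|r\|_1V-A_n,\dot V\big\rangle\le\big\langle\|p\|_1Gp-A_n,\dot V\big\rangle\le C\sigma\|\dot V\|\,.
\end{equation}
The last step holds because \(x\mapsto\|x\|_1Gx\) is Lipschitz on the unit ball and sends \(e_n\) to \(A_n\).

For \(Y\), let \(R=(Gp)_\perp=\sum_{j>n}p_jA_j\).
Summing \eqref{eq:qj} over \(j>n\), with \(s_j\beta=p_j\langle W,\dot V\rangle\), and adding \(\langle V_\perp,\dot V\rangle=\langle W_\perp,R-W_\perp\rangle\) gives
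\[
\dot Y=2\langle W_\perp,R\rangle-\|W_\perp\|^2-\|W\|^2\sigma^2-\langle W,\dot V\rangle\sum_{j>n}p_j\,.
\]
The first two terms add up to at most \(\|R\|^2\le(m^2-\gamma)\sigma^2\).
By Lemma~\ref{lem:fit}, the last term is at most \(2m\sqrt T\sigma\|\dot V\|\) in absolute value, and \(\|W\|^2\ge m^2-\gamma/2\) for all large \(t\).
For such \(t\),
\begin{equation}\label{eq:Y}
\dot Y\le-\tfrac\gamma2\sigma^2+C\sigma\|\dot V\|\,.
\end{equation}

Combining \eqref{eq:X} and \eqref{eq:Y}, there is a constant \(C_K\) such that, for all large \(t\),
\[
(K+1)\dot X+\dot Y\le-\tfrac\gamma2\sigma^2+C_K\sigma\|\dot V\|\le\frac{C_K^2}{2\gamma}\|\dot V\|^2\,.
\]
The right-hand side is integrable by \eqref{eq:energy}, so \((K+1)X+Y\) is bounded above.
\end{proof}

\thmcooperative*
\begin{proof}
Let \(J=\{j>n:s_j(0)>0\}\) and \(N=|J|\), so that \(N\ge1\) by (iii).
For \(j\in J\), \eqref{eq:logits} shows that \(q_n-q_j\) differs by a constant from \(\log(p_n/p_j)\), which tends to infinity by Lemma~\ref{lem:fit}.
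The \(q_i\) sum to zero, and \(q_j=0\) for the indices \(j>n\) outside \(J\).
Therefore,
\[
L\coloneqq\sum_{j\in J}(q_n-q_j)=(N+1)q_n+Q\to\infty\,.
\]
Lemma~\ref{lem:logits} with \(K=2\) now gives
\begin{equation}\label{eq:gap}
(2N+3)(q_n-Q)=L-(N+2)(2Q-q_n)\to\infty\,.
\end{equation}
Since \(Q=q_1\), it follows that \(1-\|r\|_1=s_1\le s_1/s_n\le Ce^{q_1-q_n}\to0\).
By Lemma~\ref{lem:fit}, \(\rho=\|r\|_1/\|p\|_1\to1\), so \(r=\rho p\to e_n\), \(s\to e_n\) and \(V=W/\rho\to A_n\).
\end{proof}

\subsection{Rate and Extension to Several Learned Positions}\label{app:extensions}

We keep the notation of the last proof.

\corrate*
\begin{proof}
Since \(\rho\to1\), Lemma~\ref{lem:fit} gives \(\|p-e_n\|+\|W-A_n\|=O(t^{-1/2})\).
Hence, \(L\ge\frac N2\log t-C\) for \(t\ge1\).
For \(K>1\), the identity
\[
\big((N+1)K+1\big)(q_n-Q)=(K-1)L-(N+2)(KQ-q_n)
\]
and Lemma~\ref{lem:logits} give \(s_1=O(t^{-\theta_K})\), where \(\theta_K=\frac{N(K-1)}{2((N+1)K+1)}<\frac12\).
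The same bound then holds for \(1-\rho\), since \(\rho=(1-s_1)/\|p\|_1\), and hence for \(\|s-e_n\|\) and \(\|V-A_n\|\).
Finally, \(\theta_K\to\frac N{2(N+1)}\) as \(K\to\infty\).
\end{proof}

\corseveral*
\begin{proof}
The condition was not used up to and including \eqref{eq:gap}.
Thus \(q_n-Q\to\infty\), and also \((N+2)q_n=L+(q_n-Q)\to\infty\).
Let \(I=\{i<n:s_i(0)>0\}\), so that \(Q=\sum_{i\in I}q_i\).
For \(i\in I\), let \(u_i=e^{-q_i}/s_i(0)=1/(Zs_i)\).
Then \(\dot u_i=s_i\beta u_i=\beta/Z\) does not depend on \(i\), so the differences \(u_i-u_k\) are constant.

If \(q_i(t)\ge0\) for some \(i\in I\), then \(u_i(t)\le1/s_i(0)\).
All \(u_k(t)\) with \(k\in I\) are then at most \(C\), so all \(q_k(t)\) with \(k\in I\) are at least \(-C\), and \(q_i(t)\le Q(t)+C\).
Hence, \(q_i\le\max\{0,Q+C\}\) at all times, which gives \(q_n-q_i\to\infty\) for every \(i\in I\).
Therefore \(1-\|r\|_1=\sum_{i\in I}s_i\to0\), and the last sentence of the proof of Theorem~\ref{thm:cooperative} applies.
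\end{proof}

\end{document}
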